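# A dimension threshold for the superlinear convergence of frozen secant methods on Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frozen secant methods converge linearly for systems in $\mathbb R^k$ that are small Lipschitz perturbations of an invertible linear system. Such a system is differentiable at its solution for almost every right-hand side, but it need not be smooth or semismooth there. We ask which freezing schedules turn this pointwise differentiability into superlinear convergence. We treat the componentwise divided difference and periodic schedules in which a node is either kept or replaced by the newest admissible iterate. Each cycle of a schedule has an explicit integer weight, and R-superlinear convergence is guaranteed if and only if some cycle has weight at least $k$. Thus the ordinary secant method qualifies only for $k=1$, and Traub's frozen method only for $k\le2$. Keeping the older node for $m$ steps works exactly for $k\le m$. For the ordinary secant method in the plane, we also exhibit failure on a set of starting pairs of positive measure and, from suitable starting pairs, on a set of right-hand sides of positive measure.

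*MSC:* 65H10, 49J52, 49M15

*Keywords:* Frozen secant method; Divided difference; Non-differentiable system; Superlinear convergence

## 1. Introduction

Let $\mathcal D\subseteq\mathbb R^k$ and let $F:\mathcal D\to\mathbb R^k$ be Lipschitz continuous. We seek a solution $p$ of

$$F(x)=0. \tag{1.1}$$

Throughout, $\|\cdot\|$ is the $\ell^1$ norm, so the norm of a matrix is the largest norm of its columns. The unit vectors are $u_1,\dots,u_k$, and $x_{n,j}$ is the $j$th component of $x_n$.

A standard substitute for the derivative is the divided difference with columns

$$[a,b;F]u_j=\frac{F(a_1,\dots,a_j,b_{j+1},\dots,b_k)-F(a_1,\dots,a_{j-1},b_j,\dots,b_k)}{a_j-b_j}. \tag{1.2}$$

It satisfies the secant equation $[a,b;F](a-b)=F(a)-F(b)$. Argyros and George [1] study a class of frozen methods whose two-point form, with this operator, is

$$x_{n+1}=x_n-[x_{s_n},x_{t_n};F]^{-1}F(x_n),\qquad n=0,1,2,\dots \tag{1.3}$$

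We call $x_{s_n}$ the *pivot*. We consider all schedules in which $(s_0,t_0)=(-1,0)$ and every later step is of one of three kinds:

- $\mathsf R$: both nodes are refreshed, $(s_n,t_n)=(n-1,n)$;
- $\mathsf P$: the pivot is kept, $(s_n,t_n)=(s_{n-1},n)$;
- $\mathsf Z$: the operator is frozen, $(s_n,t_n)=(s_{n-1},t_{n-1})$.

Step $0$ counts as $\mathsf R$, and we assume that $\mathsf R$ occurs infinitely often. A schedule is thus a word in three letters. It is *periodic* if it repeats one finite word. The main special cases are the following.

**Secant method:** the repeated word is $\mathsf R$.

**Traub's method** [2,3]: the repeated word is $\mathsf R\mathsf Z^{m-1}$, $m\ge2$.

**Frozen pivot method** (a restarted regula falsi): the repeated word is $\mathsf R\mathsf P^{m-1}$.

A *cycle* runs from one $\mathsf R$ up to, but not including, the next. A *block* is a letter $\mathsf R$ or $\mathsf P$ together with the letters $\mathsf Z$ that directly follow it. The *weight* of a cycle with $r$ blocks is

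$$w=\begin{cases}r+1,&\text{if the cycle ends with }\mathsf Z,\\ r,&\text{otherwise.}\end{cases} \tag{1.4}$$

A cycle is *heavy* if $w\ge k$, and *light* otherwise.

If $F$ is continuously differentiable near a regular solution, the secant method converges superlinearly [4, Section 11.2]. For semismooth equations, superlinear convergence is known for Newton's method [5], and for the scalar secant method and secant methods adapted to certain composite systems [6]. Frozen Hessians in semismooth optimization are studied in [7]. For general non-differentiable systems, the analyses in [1,8] give linear convergence.

These results leave a gap. By Rademacher's theorem, a Lipschitz map is differentiable at every solution of $F(x)=y$ for almost every $y$. However, a typical Lipschitz function is nowhere strictly differentiable [9], so divided differences need not approach $F'(p)$. Kummer's example [10] shows that differentiability at $p$ alone does not help Newton's method. Does it help method (1.3), and does the answer depend on the schedule?

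We prove the following for small Lipschitz perturbations of an invertible linear map that are differentiable at $p$.

(1) Every heavy cycle reduces the error by a factor that tends to zero. If heavy cycles occur with positive frequency, the convergence is R-superlinear, that is, $\|x_n-p\|^{1/n}\to0$.

(2) If all cycles are light and their lengths are bounded, the convergence can be merely linear, however small the perturbation is.

(3) Hence a periodic schedule guarantees R-superlinear convergence if and only if it has a heavy cycle.

(4) For the ordinary secant method in the plane, the failure is not confined to a null set of starting pairs, nor to a null set of right-hand sides.

Freezing is normally accepted as a loss of speed that saves work. Here, for $k\ge2$, some freezing is necessary for a guaranteed superlinear rate.

Section 2 proves (1), and Section 3 proves (2) and (3). Section 4 contains special cases and the examples for (4). Section 5 concludes.

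## 2. Semi-local convergence analysis

We write $\bar U(x,t)$ for the closed ball with center $x$ and radius $t$. The analysis uses the conditions $(\mathcal A)$:

(a1) There are an invertible matrix $A_0$ and $\eta>0$ with $\|A_0^{-1}F(x_0)\|\le\eta$.

(a2) There is $\alpha\in(0,\frac13)$ such that, with $r_0=\eta/(1-\alpha)$, the ball $U_0=\bar U(x_0,4r_0)$ lies in $\mathcal D$ and

$$\|A_0^{-1}(F(v)-F(z))-(v-z)\|\le\alpha\|v-z\|\quad\text{for all }v,z\in U_0.$$

(a3) $\|x_{-1}-x_0\|\le2r_0$.

(a4) In the case of a *tie* $a_j=b_j$, the column (1.2) is replaced by any vector $c$ with $\|A_0^{-1}c-u_j\|\le\alpha$.

**Remark 2.1.** The inequality in (a2) is condition (a3) of [1] with the linear operator taken at $x_0$. In (a4) one may use $A_0u_j$, or the partial derivative where it exists. In [1] a tie produces a zero column and a return to an earlier operator. The two conventions agree along any sequence without ties.

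The first result is standard (compare [1,8]). Set $q=2\alpha/(1-\alpha)<1$.

**Lemma 2.2.** *Under $(\mathcal A)$, equation (1.1) has a unique solution $p$ in $U_0$, and $\|p-x_0\|\le r_0$. Method (1.3) is well defined, each of its operators $L$ satisfies $\|A_0^{-1}L-I\|\le\alpha$, and*

$$\|x_{n+1}-p\|\le q\|x_n-p\|,\qquad n\ge0.$$

**Proof.** The map $x\mapsto x-A_0^{-1}F(x)$ is a contraction on $U_0$ and maps $\bar U(x_0,r_0)$ into itself. This gives $p$.

Suppose that the iterates up to $x_n$ lie in $\bar U(x_0,2r_0)$. Then all points occurring in (1.2) lie in $U_0$. By (a2) and (a4), every column of $A_0^{-1}L-I$ has norm at most $\alpha$. Hence $\|L^{-1}A_0\|\le1/(1-\alpha)$. The identity $x_{n+1}-p=L^{-1}(L(x_n-p)-F(x_n))$ and (a2) give the estimate. In particular $\|x_{n+1}-p\|\le r_0$, which completes the induction. □

If $F$ is differentiable at $p$, define

$$\theta(t)=\sup\{\|A_0^{-1}(F(z)-F'(p)(z-p))\|:\ z\in U_0,\ \|z-p\|\le t\}.$$

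Then $\theta(t)=o(t)$ as $t\to0$.

A column of (1.2) can be far from the corresponding column of $F'(p)$ only if the two nodes nearly agree in that component. The next proof shows that a fixed pivot allows only a limited number of harmful coincidences of this kind.

**Theorem 2.3.** *Assume that $(\mathcal A)$ holds with $\alpha<\frac15$ and that $F$ is differentiable at $p$. Suppose that a heavy cycle has pivot $x_s$, $s\ge0$, and that the next cycle has pivot $x_{s'}$. Then*

$$\|x_{s'+2}-p\|\le C\,\theta(2\|x_s-p\|), \tag{2.1}$$

*where $C$ depends only on $k$ and $\alpha$. If the cycle has at least $k$ blocks, the same bound holds for the iterate produced by the first step of its $k$th block.*

**Proof.** We may take $p=0$ and $A_0=I$. Put

$$A=F'(0),\quad g(x)=F(x)-Ax,\quad a=x_s,\quad \theta=\theta(2\|a\|).$$

The norms $\|x_n\|$, $n\ge0$, are nonincreasing, so we may assume $a\ne0$. Constants in $O(\theta)$ depend only on $k$ and $\alpha$.

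The cycle consists of the steps $s+1,\dots,s'$. Let its blocks begin at $n_1<\dots<n_r$, where $n_1=s+1$. In block $i$, put $b=x_{n_i}$ and write the operator as $L=[a,b;F]=A+E$. The points in (1.2) have norm at most $2\|a\|$, and $\|A-I\|\le\alpha$. So the columns $E_j$ of $E$ satisfy

$$\|E_j\|\le2\alpha,\qquad |a_j-b_j|\,\|E_j\|\le2\theta. \tag{2.2}$$

The steps of the block are

$$x_{n+1}=L^{-1}(Ex_n-g(x_n)). \tag{2.3}$$

Since $q<\frac12$, we can fix $\xi\in(0,1)$ with $q(1+\xi)/(1-\xi)^2<\frac12$. Define

$$J_i=\{j:\ |a_j-b_j|\le\xi|a_j|\},\qquad \mu_i=\sum_{j\in J_i}|a_j|,\qquad\mu_0=\|a\|.$$

For $j\notin J_i$ we have $|a_j|\le|a_j-b_j|/\xi$ and $|b_j|\le2|a_j-b_j|/\xi$. Thus (2.2) gives

$$\|E_j\|\,|a_j|\le2\theta/\xi,\qquad\|E_j\|\,|b_j|\le4\theta/\xi\qquad(j\notin J_i). \tag{2.4}$$

For $j\in J_i$ we have $(1-\xi)|a_j|\le|b_j|\le(1+\xi)|a_j|$. With $C_1=(1+4k/\xi)/(1-\alpha)$, we obtain from (2.3) and (2.4)

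$$(1-\xi)\mu_i\le\|x_{n_i}\|,\qquad\|x_{n_i+1}\|\le q(1+\xi)\mu_i+C_1\theta. \tag{2.5}$$

Let $r'=\min\{r,k\}$. If $\|x_{n_i+1}\|\le C_1\theta/\xi$ for some $i\le r'$, both assertions follow. Assume the contrary. Then (2.5) yields

$$0<\|x_{n_i+1}\|\le\frac{q(1+\xi)}{1-\xi}\,\mu_i,\qquad 1\le i\le r'. \tag{2.6}$$

We also have $\|x_{n_1}\|\le q\mu_0$ and $\|x_{n_{i+1}}\|\le\|x_{n_i+1}\|$. Together with the first inequality in (2.5), this gives

$$0<\mu_i<\tfrac12\mu_{i-1},\qquad1\le i\le r'. \tag{2.7}$$

Arrange the numbers $|a_j|$ as $\beta_1\le\dots\le\beta_k$, and put $S_l=\beta_1+\dots+\beta_l$, $S_0=0$. Each $\mu_i$ is a sum of some of the $\beta_l$. If such a sum $\mu$ lies in $(S_{l-1},S_l]$, it contains a term of index at least $l$. Therefore $2\mu>S_{l-1}+\beta_l=S_l$.

By (2.7), each of the $k$ intervals $(S_{l-1},S_l]$ thus contains at most one of $\mu_0,\dots,\mu_{r'}$. Hence $r'\le k-1$. This is impossible if $r\ge k$, so the theorem is proved in that case.

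It remains to treat a cycle with $r=k-1$ that ends with $\mathsf Z$. Now all $k$ intervals are occupied, so $0<\mu_r\le\beta_1$. Consequently $J_r$ consists of one index $j^*$.

Consider the last block. For $j\ne j^*$ and $n>n_r$, (2.6) gives $|x_{n,j}|\le\mu_r\le|a_j|$. By (2.3) and (2.4),

$$x_{n+1}=x_{n,j^*}\,v+O(\theta),\qquad n_r\le n\le s',$$

where $v=L^{-1}E_{j^*}$ and $\|v\|\le q$. Because $n_r\le s'-1$, we can use this for both $n=s'-1$ and $n=s'$. With $\lambda=v_{j^*}$ we get $x_{s'+1}=\lambda x_{s'}+O(\theta)$. Since $|\lambda|<\frac12$,

$$x_{s'+1}=\frac{\lambda}{1-\lambda}(x_{s'}-x_{s'+1})+O(\theta).$$

The next operator is $[x_{s'},x_{s'+1};F]=A+E'$. The secant equation gives

$$E'(x_{s'}-x_{s'+1})=g(x_{s'})-g(x_{s'+1})=O(\theta).$$

Hence $E'x_{s'+1}=O(\theta)$. Formula (2.3) for this operator yields $x_{s'+2}=O(\theta)$. □

Let $N(n)$ be the number of heavy cycles completed before step $n$.

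**Corollary 2.4.** *Assume that $(\mathcal A)$ holds with $\alpha<\frac15$ and that $\liminf N(n)/n>0$.*

(i) *If $F$ is differentiable at $p$, method (1.3) converges R-superlinearly.*

(ii) *For almost every $y$ with $\|A_0^{-1}(F(x_0)-y)\|\le\eta$, method (1.3) applied to $F(x)=y$ converges R-superlinearly. The exceptional set can be chosen independently of the starting pair and of the schedule.*

**Proof.** Let $a^1,a^2,\dots$ be the pivots of the heavy cycles, omitting the initial cycle. Every cycle has at least one step, so (2.1) gives $\|a^{i+3}-p\|\le\varepsilon_i\|a^i-p\|$ with $\varepsilon_i\to0$. The errors are nonincreasing. Thus the error at step $n$ is bounded by a constant times a product of $N(n)/3-O(1)$ factors that tend to zero. This proves (i).

By Rademacher's theorem, the interior points of $U_0$ at which $F$ is not differentiable form a null set. Its image under the Lipschitz map $F$ is null. For $y$ outside this image, apply (i) to $F-y$. □

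**Remark 2.5.**

(a) Suppose also that $\theta(t)=O(t^{1+\nu})$ for some $\nu>0$. For the frozen pivot method with $m\ge k+1$, the last assertion of Theorem 2.3 gives $\|x_{s+m}-p\|=O(\|x_s-p\|^{1+\nu})$ at the pivots. The R-order is then at least $(1+\nu)^{1/m}$.

(b) In the whole range $\alpha<\frac13$, the same proof shows that the $\mu_i$ decrease strictly. There are at most $2^k-1$ positive subset sums. So (2.1) still holds for cycles with at least $2^k-1$ blocks.

(c) One can also avoid bad columns by leaving the class (1.3) and using artificial increments of size $\|F(x_n)\|$ in every component. Theorem 2.3 concerns divided differences formed from the iterates alone.

## 3. Local convergence analysis

We now show that the weight $k$ cannot be lowered. As in Kummer's example [10], the slopes are placed on very short intervals that accumulate at the solution.

**Theorem 3.1.** *Let $k\ge2$ and $0<\alpha<\frac13$. Suppose that all cycles of the schedule are light and have at most $\bar m$ steps. Then there are a map*

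$$F(x)=x+\sum_{j=1}^k\phi_j(x_j),\qquad\phi_j:\mathbb R\to\mathbb R^k, \tag{3.1}$$

*a starting pair and a constant $c>0$ with the following properties.*

(i) *$F$ is differentiable everywhere, $F-I$ is $\alpha$-Lipschitz, and $F(x)=x+O(\|x\|^2)$ as $x\to0$.*

(ii) *No tie occurs in method (1.3), and $\|x_{n+1}\|\ge c\|x_n\|>0$ for all $n\ge0$.*

**Proof.** Let $\epsilon>0$ be small and put $\delta=\epsilon^{2\bar m}$. Constants in $O(\epsilon)$ depend only on $\bar m$.

*Step 1: the intended nodes.* For $\sigma>0$ and an ordering $\pi=(j_0,\dots,j_{k-1})$ of $\{1,\dots,k\}$, let $\Gamma(\sigma,\pi)$ be the vector whose components in the positions $j_0,\dots,j_{k-1}$ are

$$\sigma,\quad\sigma\epsilon,\quad\sigma\epsilon\delta,\quad\dots,\quad\sigma\epsilon\delta^{k-2}.$$

For $1\le i\le k-1$, let $\pi_i$ be an ordering that begins with $j_i,j_{i-1}$.

The first pivot is $\Gamma(1,\pi)$ for any $\pi$. Suppose that a cycle with $r$ blocks has the pivot $a=\Gamma(\sigma,\pi)$. Since the cycle is light, $r\le k-1$. Assign to block $i$ the second node and the index set

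$$b^i=\Gamma(a_{j_i},\pi_i),\qquad J_i=\{j_i\}.$$

If the last block has one step, the next pivot is $b^r$.

If the last block has $m\ge2$ steps, then $r+1\le k-1$. In this case we replace component $j_{r+1}$ of $b^r$ by $a_{j_{r+1}}$ and set $J_r=\{j_r,j_{r+1}\}$. The next pivot is $\Gamma(\epsilon^{m-1}a_{j_r},\pi_{r+1})$.

The nodes $a$ and $b^i$ agree exactly in the components $J_i$. Indeed, the other components of $b^i$ have the form $\sigma\epsilon^2\delta^l$, while those of $a$ have the form $\sigma$ or $\sigma\epsilon\delta^l$. For small $\epsilon$ we have $a_{j_i}\le\|b^i\|\le2a_{j_i}$. It follows that the norms of successive second nodes have ratio at least $\delta/2$. The nodes tend to zero, because $\sigma$ decreases by at least the factor $\epsilon$ in each cycle.

*Step 2: the iteration matrices.* Consider a block with $m$ steps, second node $b$ and index set $J$. If $|J|=1$, its *target* is the second node of the next block. If $|J|=2$, its target is the pair formed by the next pivot and the next second node.

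We claim that, for $z$ near the target, there is a matrix $M=M(z)$ that depends continuously on $z$ and satisfies

$$Mu_j=0\ \ (j\notin J),\qquad\|M\|=O(\epsilon),\qquad z=\begin{cases}M^mb,&|J|=1,\\(M^{m-1}b,\,M^mb),&|J|=2.\end{cases} \tag{3.2}$$

It suffices to check the norm bound at the target itself.

Let $J=\{j\}$ and $y=b_j$. Put

$$\lambda=(z_j/y)^{1/m},\qquad M=\frac{\lambda}{z_j}\,zu_j^T.$$

Then $Mb=\lambda yz/z_j$ and $Mz=\lambda z$, so $M^mb=z$. If the block is not the last of its cycle, its target satisfies $z_j=\epsilon\delta y$ and $\|z\|\le2\delta y$. Hence $\|M\|\le2\delta^{1/\bar m}/\epsilon=2\epsilon$. If it is the last, then $m=1$ and $\|M\|=\|z\|/y\le2\epsilon$.

Now let $J=\{j_r,j_{r+1}\}$, $y=b_{j_r}$ and $z=(v,v')$. A bar denotes the components in $J$, in this order. At the target,

$$\bar b=y(1,\delta),\qquad\bar v=\epsilon^{m-1}y(\epsilon,1),\qquad\bar v'=\epsilon^my(1,\epsilon). \tag{3.3}$$

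Define $c_0,c_1$ by

$$\bar b=\epsilon^{1-m}c_0\bar v+\epsilon^{-m}c_1\bar v'.$$

At the target, $c_0=(\delta-\epsilon)/(1-\epsilon^2)$ and $c_1=(1-\epsilon\delta)/(1-\epsilon^2)$. The polynomial

$$Q(\zeta)=c_1\zeta^m+c_0\zeta^{m-1}-1$$

is therefore close to $\zeta^m-1$. Its roots are simple, and it has a real factor $\zeta^2-d_1\zeta+d_0$ with $|d_0|,|d_1|\le3$ that depends continuously on $z$.

Let $M$ have zero columns outside $J$ and satisfy

$$Mv=v',\qquad Mv'=\epsilon d_1v'-\epsilon^2d_0v.$$

By (3.3), this determines $M$. At the target, $\|v\|\le2\epsilon^{m-1}y$ and $\|v'\|\le2\epsilon^my$, so $\|M\|=O(\epsilon)$.

Put $\widetilde M=M/\epsilon$. The quadratic factor evaluated at $\widetilde M$ annihilates $v$, so $Q(\widetilde M)v=0$. The vectors $b$ and $\epsilon^{1-m}(c_0+c_1\widetilde M)v$ agree on $J$. Since $m\ge2$,

$$M^{m-1}b=\widetilde M^{m-1}(c_0+c_1\widetilde M)v=v,\qquad M^mb=v'.$$

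This proves (3.2).

Number all blocks by $\ell$. Let $\mathcal Z_\ell$ be a closed ball of radius $\rho_\ell>0$ about the target on which (3.2) holds, and let $J_\ell$ be the index set of the block. Put $E_\ell=(I-M_\ell)^{-1}M_\ell$. Then $E_\ell$ has zero columns outside $J_\ell$, its norm is $O(\epsilon)$, and

$$I-(I+E_\ell)^{-1}=M_\ell. \tag{3.4}$$

*Step 3: construction of $F$.* Fix a smooth function $\psi$, supported in $[-2,2]$, with $\psi(\pm1)=\pm1$ and $|\psi'|\le2$.

For each block $\ell$ and each $j\in J_\ell$, let $\beta=a_j=b_j>0$ be the common value of its two nodes. We shall choose an interval

$$[\gamma-2h,\gamma+2h]\subset(\beta/2,2\beta),\qquad0<h\le\beta^2,$$

very close to $\beta$, and move $a_j$ to $\gamma-h$ and $b_j$ to $\gamma+h$.

No component of a node is moved twice. Indeed, the sets $J_i$ of one cycle are disjoint and omit $j_0$. A second node that becomes a pivot was moved only in the position $j_0$ of its new ordering.

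The values $\beta$ accumulate only at zero. We may thus choose the intervals successively, as small and as close to $\beta$ as we wish, pairwise disjoint and containing none of these values.

For $z=(z_\ell)\in\mathcal Z=\prod_\ell\mathcal Z_\ell$, define $F^z$ by (3.1) with

$$\phi_j(\tau)=\sum_{\ell:\,j\in J_\ell}h\,\psi\Big(\frac{\tau-\gamma}{h}\Big)E_\ell(z_\ell)u_j,$$

where $\gamma$ and $h$ belong to $(\ell,j)$. Each $\phi_j$ is smooth away from zero, is $O(\tau^2)$ at zero, and has Lipschitz constant $O(\epsilon)$. So $F^z$ satisfies (i) for small $\epsilon$. As in Lemma 2.2, every step of (1.3) for $F^z$ decreases the norm.

Run block $\ell$ for $F^z$ from its moved nodes. Let $O_\ell(z)$ be its last iterate, or its last two iterates if $|J_\ell|=2$.

For $j\in J_\ell$, the $j$th column of the divided difference is exactly $u_j+E_\ell(z_\ell)u_j$. For the other columns, the denominators stay away from zero when the moves are small. The block evaluates the functions $\phi_j$ only on $[-2\|a\|,2\|a\|]$, where $a$ is its pivot.

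Suppose that the moves of its nodes and of its target, and the numbers $h$ of all intervals meeting $[-2\|a\|,2\|a\|]$, are small enough. Then there is no tie, and (3.2) and (3.4) give

$$\|O_\ell(z)-z_\ell\|\le\rho_\ell/2\quad\text{for all }z\in\mathcal Z. \tag{3.5}$$

We also require the moved target $\hat z_\ell$ to be within $\rho_\ell/2$ of the original one, and the ratio $\delta/2$ of Step 1 to remain at least $\delta/3$. Since the pivots tend to zero, each interval and each move is subject to only finitely many of these requirements. They can therefore all be met.

By (3.5), the map

$$z\longmapsto\big(\hat z_\ell+z_\ell-O_\ell(z)\big)_\ell$$

sends the compact convex set $\mathcal Z$ into itself. It is continuous in the product topology, since the series defining $\phi_j$ converge uniformly. The Schauder–Tychonoff theorem gives a fixed point $z$, at which $O_\ell(z)=\hat z_\ell$ for all $\ell$.

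For $F=F^z$, the blocks therefore join into one sequence of method (1.3), which passes through all the moved nodes. Its norms decrease, and over each block they decrease by a ratio of at least $\delta/3$. Thus (ii) holds with $c=\delta/3$. □

**Corollary 3.2.** *Let $k\ge1$ and $0<\alpha<\frac15$. For a periodic schedule, the following are equivalent.*

(i) *Method (1.3) converges R-superlinearly whenever $(\mathcal A)$ holds with this $\alpha$ and $F$ is differentiable at $p$.*

(ii) *Some cycle has weight at least $k$.*

**Proof.** Corollary 2.4 shows that (ii) implies (i). If (ii) fails, then $k\ge2$ and Theorem 3.1 applies. Its map and starting pair satisfy $(\mathcal A)$ with $A_0=I$ and large $\eta$, so (i) fails. □

**Remark 3.3.** For a map of the form (3.1), the operator (1.2) does not depend on the order of the variables, and it equals $\int_0^1F'(b+\tau(a-b))\,d\tau$. Theorem 3.1 therefore also applies to the symmetrized and the integral divided differences. For a periodic schedule, restarting after many periods gives bad starting pairs arbitrarily close to the solution.

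## 4. Special cases and numerical examples

Corollary 3.2 gives the following table.

| Method | Cycle | Weight | R-superlinear convergence is guaranteed exactly for |
|---|---|---|---|
| Secant | $\mathsf R$ | $1$ | $k=1$ |
| Traub, $m\ge2$ | $\mathsf R\mathsf Z^{m-1}$ | $2$ | $k\le2$ |
| Frozen pivot | $\mathsf R\mathsf P^{m-1}$ | $m$ | $k\le m$ |
| Frozen pivot with a final frozen step, $m\ge2$ | $\mathsf R\mathsf P^{m-2}\mathsf Z$ | $m$ | $k\le m$ |

The first two examples concern the ordinary secant method in $\mathbb R^2$. Let $0<\epsilon\le\frac14$, let $S$ exchange the two components, and put

$$c=(\epsilon^2,\epsilon)^T/(1-\epsilon^2).$$

Let $\chi$ be a smooth function, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$.

**Example 4.1 (many starting pairs).** For $n\ge-1$, put $h_n=\frac14(\frac34)^n$ and

$$\varphi(\epsilon^n(1+u))=\epsilon^n(u-u^2/4)\,\chi(u/h_n),\qquad|u|\le h_n.$$

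Set $\varphi=0$ elsewhere, and define

$$F(x)=x+\varphi(x_1)\,c+\varphi(x_2)\,Sc.$$

This map is differentiable everywhere, $F'(0)=I$, and $F-I$ has Lipschitz constant $O(\epsilon)$. At ties we use the partial derivative.

Starting from $x_{-1}=(1,\epsilon^{-1})$ and $x_0=(1,\epsilon)$, direct calculation gives:

| $n$ | Secant | Traub, $m=2$ | Frozen pivot, $m=2$ |
|---|---|---|---|
| 1 | $(\epsilon^2,\epsilon)$ | $(\epsilon^2,\epsilon)$ | $(\epsilon^2,\epsilon)$ |
| 2 | $(\epsilon^2,\epsilon^3)$ | $(\epsilon^4,\epsilon^3)$ | $0$ |
| 3 | $(\epsilon^4,\epsilon^3)$ | $0$ | $0$ |
| 4 | $(\epsilon^4,\epsilon^5)$ | $0$ | $0$ |

We show that the slow secant sequence attracts its neighbors. Write

$$x_n=\epsilon^nS^n\big(1+b_n,\ \epsilon(1+a_{n+1})\big)^T.$$

While all $|a_n|,|b_n|\le h_n/2$, the cutoff is inactive. A secant step is then an analytic map of $(a_n,b_n,b_{n-1},a_{n+1})$ that is independent of $n$ and fixes the origin.

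The step says that $F$ vanishes at $x_{n+1}$ when each copy of $\varphi$ is replaced by its linear interpolant at the two nodes. With $\kappa=(1-\epsilon^2)/4$, the first-order terms of this equation are

$$(\epsilon^2a_{n+2},\ \epsilon b_{n+1})^T+\big(\epsilon^2a_{n+2}+\kappa(a_n+b_n)\big)c+\epsilon a_{n+1}Sc=0.$$

Equivalently,

$$a_{n+2}=-a_{n+1}-\kappa(a_n+b_n),\qquad b_{n+1}=-\kappa(a_n+b_n).$$

The nonzero eigenvalues are the roots of $\zeta^2+(1+\kappa)\zeta+2\kappa$. They are nonreal, with modulus $\sqrt{2\kappa}<\frac34$. For small initial data, therefore, the cutoff remains inactive and $a_n,b_n\to0$. Thus

$$\|x_{n+1}\|/\|x_n\|\to\epsilon$$

for an open set of starting pairs.

The convention at ties is irrelevant for almost all of these pairs. Indeed, a tie means $a_n=b_n$. On an eigenvector for a nonzero eigenvalue $\zeta$ we have $b_n=(1+\zeta)a_n$ and $a_n\ne0$. So each $a_n-b_n$ is a nonzero analytic function of the initial data, and its zero set is null.

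**Example 4.2 (many right-hand sides).** Let $K\subset[0,1]$ be a compact nowhere dense set that contains $0$ and $1$ and has measure close to $1$. Put

$$\psi(\tau)=\chi(\tau)\big(\tau c+\epsilon(\tau^2,\ \tau^3-\tau/16)^T\big).$$

On each gap $(\gamma-h,\gamma+h)$ of $K$, set $\phi(\tau)=h\psi((\tau-\gamma)/h)$, and set $\phi=0$ elsewhere. Define

$$F(x)=x+\phi(x_1)+S\phi(x_2).$$

Again $F-I$ has Lipschitz constant $O(\epsilon)$.

Let $p_1,p_2$ be Lebesgue density points of $K$, and consider the equation $F(x)=p$, whose solution is $p=(p_1,p_2)^T$. Since $\|\phi(\tau)\|=O(\operatorname{dist}(\tau,K))=o(|\tau-p_j|)$, we have $F'(p)=I$. We show that there are starting pairs, arbitrarily close to $p$, from which the secant method converges only linearly.

For $|a|,|b|\le\frac12$,

$$\frac{\psi(a)-\psi(b)}{a-b}=c+\epsilon\big(a+b,\ a^2+ab+b^2-\tfrac1{16}\big)^T.$$

At $(a,b)=(-\frac14,\frac14)$ this map has the value $c$ and a nonsingular Jacobian. It therefore has a continuous local inverse $\Psi$ near $c$, with values in $[-\frac12,\frac12]^2$ and off the diagonal.

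Let $j(n)=1$ for even $n$ and $j(n)=2$ for odd $n$. For large $n$, choose a gap $(\gamma_n-h_n,\gamma_n+h_n)$ within distance $\epsilon^n/n$ of $p_{j(n)}+\epsilon^n$. The density property forces $h_n=o(\epsilon^n)$.

For unknowns $(a_n,b_n)\in[-\frac12,\frac12]^2$, define the points $x_n$ by

$$x_{n-1,j(n)}=\gamma_n+h_na_n,\qquad x_{n,j(n)}=\gamma_n+h_nb_n.$$

Uniformly in the unknowns,

$$x_n-p=\epsilon^n\big(S^n(1,\epsilon)^T+o(1)\big). \tag{4.1}$$

Let $n$ be even, and put $d=x_n-x_{n+1}$ and $E=[x_{n-1},x_n;F]-I$. The equation for step $n$ is

$$Eu_1=\frac{x_{n+1}-p+(F(x_n)-x_n)-d_2Eu_2}{d_1}. \tag{4.2}$$

The left side is the difference quotient of $\psi$ at $(a_n,b_n)$. The right side, call it $c_n$, is a continuous function of finitely many unknowns. By (4.1), we have $Eu_2=o(1)$ and $c_n=c+o(1)$ uniformly. Thus (4.2) holds if $(a_n,b_n)=\Psi(c_n)$. For odd $n$ the same is true after applying $S$.

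Take $n_0$ large and fix $b_{n_0-1}=0$. The equations $(a_n,b_n)=\Psi(c_n)$, $n\ge n_0$, form a fixed-point problem for a continuous self-map of a product of squares. The Schauder–Tychonoff theorem gives a solution. It is a secant sequence without ties, and by (4.1) its error ratio tends to $\epsilon$.

Such sequences exist for almost every right-hand side in $K\times K$. For the same $F$ and small $\epsilon$, Corollary 2.4 shows that Traub's method with $m=2$ converges R-superlinearly, from every starting pair, for almost every right-hand side. So Corollary 2.4(ii) does not extend to the ordinary secant method in the plane.

**Example 4.3 (one-point methods).** With $\varphi$ from Example 4.1, let $F(\tau)=\tau+\frac{\epsilon}{1-\epsilon}\varphi(\tau)$ on $\mathbb R$. Then $F(\epsilon^n)=\epsilon^n$ and $F'(\epsilon^n)=1/(1-\epsilon)$. From $x_0=1$, the frozen Newton method

$$x_{n+1}=x_n-F'(x_{t_n})^{-1}F(x_n),\qquad 0\le t_n\le n,$$

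produces $x_n=\epsilon^n$ for every schedule. This variant of Kummer's example shows that Corollary 2.4(i) has no counterpart for frozen derivatives, even when $k=1$.

## 5. Conclusion

For small Lipschitz perturbations of an invertible linear system that are differentiable at the solution, we determined which periodic schedules built from the steps $\mathsf R,\mathsf P,\mathsf Z$ guarantee R-superlinear convergence. They are exactly those with a cycle whose weight is at least the dimension. The shortest such cycle has $k$ steps, and for $k\ge2$ it needs only $k-1$ divided differences. These schedules give superlinear convergence for almost every right-hand side, without smoothness or semismoothness.

We have not classified schedules that insert older iterates as new nodes, or aperiodic schedules in which heavy cycles are rare. Failure on sets of positive measure was proved only for the ordinary secant method in the plane.

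## References

[1] I.K. Argyros, S. George, Unified convergence analysis of frozen Newton-like methods under generalized conditions, J. Comput. Appl. Math. 347 (2019) 95–107.

[2] J.F. Traub, Iterative Methods for the Solution of Equations, Prentice-Hall, Englewood Cliffs, 1964.

[3] F.A. Potra, V. Pták, A generalization of regula falsi, Numer. Math. 36 (1981) 333–346.

[4] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[5] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Program. 58 (1993) 353–367.

[6] F.A. Potra, L. Qi, D. Sun, Secant methods for semismooth equations, Numer. Math. 80 (1998) 305–324.

[7] A. Alphonse, P. Dvurechensky, C. Sirotenko, Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates, arXiv:2602.08069, 2026.

[8] M.A. Hernández, M.J. Rubio, A uniparametric family of iterative processes for solving nondifferentiable equations, J. Math. Anal. Appl. 275 (2002) 821–834.

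[9] J.M. Borwein, X. Wang, Lipschitz functions with maximal Clarke subdifferentials are generic, Proc. Amer. Math. Soc. 128 (2000) 3221–3229.

[10] B. Kummer, Newton's method for non-differentiable functions, in: J. Guddat et al. (Eds.), Advances in Mathematical Optimization, Akademie-Verlag, Berlin, 1988, pp. 114–125.
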